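# Compiling Defeasible Classifiers from Queries: Proper Learning of Two-Sided Atlases and Monotone Term Decision Lists in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust core explains a decision by a set of fields whose verdict survives every further disclosure from the record. Li (2026) audits such cores on a compiled boundary atlas, but the canonical atlas can be exponentially large even for a single rule. We show how to compile from queries instead.

Let $\kappa$ be the least size of a family that contains a robust core of every record, accepted or rejected. Equivalently, $\kappa$ is the least total number of anchors in atlases for the classifier and for its negation. Given membership and equivalence queries to a classifier on $n$ fields, our deterministic algorithm computes an equivalent monotone term decision list, and atlases for both verdicts, in time $\mathrm{poly}(n)\cdot 2^{O(\log^6\kappa)}$. The number of rules is bounded independently of $n$. Each rule has size at most $O(\log^5\kappa)$ times the largest robustness radius.

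In particular, monotone term decision lists with $s$ rules are exactly learnable in time $\mathrm{poly}(n)\cdot 2^{O(\log^6 s)}$, using lists of the same kind, of quasi-polynomial length, as hypotheses. The published bounds we know that are polynomial in $n$ are exponential in the number of label alternations. For general classifiers, list output can require $2^{\Omega(\log^2\kappa)}$ rules. The same time bound for one-sided atlases would learn DNF in quasi-polynomial time.

## 1 Introduction

An explanation of a defeasible decision has to last. A loan may be approved on income, refused when a default is disclosed, and approved again when a guarantor appears. A useful reason is one that the rest of the file cannot overturn. Li (2026) calls such a reason a *robust core*, and determines the cost of auditing cores once the classifier has been compiled into a *boundary atlas* of anchors and defeaters.

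This leaves the first step of the audit open: where does the atlas come from? The canonical atlas is built by inspecting all $2^n$ records. It has $2^{n-1}$ anchors even for the classifier that tests one field. An auditor would like a compiler that only queries the classifier, and whose cost depends on the number of explanations the classifier actually needs.

Reinstatement makes this hard. For a monotone classifier, deleting fields while the record stays accepted reveals a rule. For a defeasible classifier, the same walk may end at a rule that the original record defeats. One can add the defeater and walk again, but each repair mixes another hidden rule into the result. After $d$ reversals, the number of possible results can be exponential in $d$.

Learning theory has met the same obstacle. Prioritized rules with positive conditions are the *monotone term decision lists* of Guijarro, Lavín and Raghavan (2001), who learn lists of constant length and one further subclass. For $s$ rules in $d$ blocks of equal label, Bshouty (2025) needs time $O(n^2)(s/d+1)^d$. This is $2^{\Theta(s)}$ when the labels alternate freely.

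We remove the dependence on $d$. However deep the reinstatements go, our learner only combines polylogarithmically many hidden rules.

**Contributions.**

- *A compiler from queries.* If $\kappa$ cores explain both verdicts, membership and equivalence queries yield a rule list and atlases in time $\mathrm{poly}(n)\,2^{O(\log^6\kappa)}$ (Theorem 1). The main step finds one valid rule for an arbitrary sample (Theorem 2).
- *Proper learning with unrestricted alternation.* Monotone term decision lists are learnable in quasi-polynomial time, with every hypothesis such a list. The time is polynomial in $n$ for up to $2^{(\log n)^{1/6}}$ rules.
- *Two limits.* List output can need $2^{\Omega(\log^2\kappa)}$ rules. Extending the time bound to classifiers with a small atlas for only one verdict would give a quasi-polynomial DNF learner (Propositions 1 and 2).
- *Consequences for auditing.* On the compiled list, cores can be verified in polynomial time for both verdicts (Proposition 3). The learner also works on any finite lattice of disclosure states (Theorem 3).

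## 2 Preliminaries

**Disclosure model.** Let $H=\{1,\dots,n\}$ be the fields. A *record* is a set $t\subseteq H$, and a classifier is a map $A:2^H\to\{0,1\}$. A record is *accepted* if its value is $1$ and *rejected* otherwise. Write $[X,t]=\{y:X\subseteq y\subseteq t\}$.

**Robust cores.** A set $X\subseteq t$ is a *(robust) core* of $t$ if $A$ is constant on $[X,t]$. The *robustness radius* $\sigma(t)$ is the least size of a core of $t$. Put $\sigma_{\max}=\max_t\sigma(t)$. A *core cover* is a family that contains a core of every record. The *cover number* $\kappa=\kappa(A)$ is the least size of a core cover.

**Atlases and rule lists.** An *atlas* is a pair $(K,D)$ of disjoint families, the anchors and the defeaters. An anchor $k\subseteq t$ *stands* at $t$ if no defeater lies in $[k,t]$. The atlas accepts $t$ when some anchor stands. Unlike Li, we allow the empty anchor, so that negations also have atlases. A *two-sided atlas* consists of an atlas for $A$ and one for $\neg A$.

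A *rule list*, or monotone term decision list, is a sequence $(k_1,b_1),\dots,(k_s,b_s)$ with $k_i\subseteq H$, $b_i\in\{0,1\}$ and $k_s=\emptyset$. On input $t$ it outputs $b_i$ for the first $i$ with $k_i\subseteq t$.

**Lemma 1 (Representation).** *The least total number of anchors in a two-sided atlas for $A$ is $\kappa(A)$. From a core cover of size $M$ and $O(M^2)$ evaluations of $A$, one can build a two-sided atlas with $M$ anchors and at most $M^2$ defeaters. Moreover, $\kappa(A)\le s$ in each of the following cases:*

1. *$A$ has a rule list with $s$ rules.*
2. *$A$ has a decision tree with $s$ leaves whose nodes test conditions of the form $k\subseteq t$.*
3. *$A$ and $\neg A$ have DNFs with $s$ terms in total.*

The proof is in Appendix A.

**Queries.** We use the model of Angluin (1988). A *membership query* returns $A(t)$ for a chosen $t$. An *equivalence query* proposes a hypothesis and receives either confirmation or an arbitrary misclassified record. We call a learner *proper* if all its hypotheses use the same representation language as the target. They may be longer than the target.

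**Example 1 (Credit decision).** Consider the list

$$
\begin{aligned}
\{\textsf{income},\textsf{default},\textsf{guarantor}\}&\to1, & \{\textsf{default}\}&\to0,\\
\{\textsf{income}\}&\to1, & \emptyset&\to0,
\end{aligned}
$$

read row by row, with $n-3$ further irrelevant fields. Here $\kappa\le4$. The canonical atlas lists every accepted record that becomes rejected on deleting some field, so it has at least $2^{n-3}$ anchors.

From the accepted record $\{\textsf{income},\textsf{default},\textsf{guarantor}\}$, we can delete $\textsf{default}$ and then $\textsf{guarantor}$ without changing the verdict. The result $\{\textsf{income}\}$ is not a core of that record. This is the failure the compiler must overcome.

## 3 The Compilation Theorem

**Theorem 1 (Compilation).** *Let $A:2^H\to\{0,1\}$ and $T=\lceil\log_2(\kappa(A)+1)\rceil$. A deterministic algorithm, not given $\kappa(A)$, computes a rule list for $A$ from membership queries and equivalence queries on rule lists, within the following bounds.*

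| Resource | Bound |
|---|---|
| Time and membership queries | $2^{O(T^6)}\,\mathrm{poly}(n)$ |
| Equivalence queries | $2^{O(T^6)}$ |
| Rules in each hypothesis | $2^{6T^6}$ |
| Fields in each rule | $6T^5\sigma_{\max}$ |

*The hypotheses and the output can instead be two-sided atlases with $2^{O(T^6)}$ anchors and defeaters.*

By Lemma 1, rule lists with $s$ rules are therefore properly learnable in time $\mathrm{poly}(n)\,2^{O(\log^6s)}$.

The learner does not try to identify the members of an optimal cover. It produces sets that are guaranteed to be unions of a few members.

**Definition 1.** A set $y$ is a *$j$-extension* of $B$ if, for every core cover $\mathcal C$, the set $y$ is the union of $B$ and at most $j$ members of $\mathcal C$. A *$j$-union* is a $j$-extension of $\emptyset$.

Extensions compose, and their parameters add. If $y$ is a $j$-extension of $B$ and $B\subseteq B'$, then $B'\cup y$ is a $j$-extension of $B'$. Taking a smallest cover shows that, when $2^T>\kappa$,

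$$
\text{every set has at most }(\kappa+1)^j\le 2^{Tj}\text{ different }j\text{-extensions.}\tag{1}
$$

Taking a cover made of minimum cores shows that a $j$-union has at most $j\sigma_{\max}$ fields.

**Definition 2.** Fix a nonempty set $E$ of records, the *sample*. A set is *supported* if some record of $E$ contains it. It is *pure* if it is supported and all records of $E$ containing it have the same verdict.

Thus a supported set that is not pure lies below both an accepted and a rejected sample record.

**Theorem 2 (Pure rule).** *Given a nonempty sample $E$, an integer $T$ with $2^T>\kappa(A)$, and membership queries to $A$, one can find a pure $6T^5$-union deterministically in time $2^{O(T^3)}\,\mathrm{poly}(n,|E|)$.*

The proof uses three routines.

| Routine | Purpose |
|---|---|
| Shrink | Produce an extension of a base by few hidden cores |
| Settle | Enlarge a base until it answers every record on a list |
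| Split | Find a record missing from one of the lists |

### Shrinking a record

**Lemma 2 (Shrink).** *Let $B\subseteq x$, and let $U$ be a family of subsets of $x$. With $O(n^2(|U|+1))$ membership queries, one can find a $(|U|+1)$-extension $o$ of $B$ such that*

$$
o\subseteq x,\qquad A(o)=A(x),\qquad A(u\cap o)=A(u)\quad\text{for all }u\in U .
$$

*Proof.* Start with $o=x$. Delete single fields outside $B$ for as long as some deletion preserves the displayed conditions.

Consider the final $o$ and any core cover. Let $c(y)$ denote a core of $y$ in that cover, and put

$$
z=B\cup c(o)\cup\bigcup_{u\in U}c(u\cap o)\ \subseteq\ o .
$$

Suppose $h\in o\setminus z$. Then $o\setminus\{h\}\in[c(o),o]$, and $(u\cap o)\setminus\{h\}\in[c(u\cap o),u\cap o]$ for each $u\in U$. Deleting $h$ would preserve all the conditions, a contradiction. Hence $o=z$. ∎

We write $\mathrm{Shrink}(B,x,U)$ for the result.

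### Settling a list

A set $B'$ *settles* a record $o$ if either $B'\cup o$ is unsupported, or the algorithm has stored an accepted record in $[o,B'\cup o]$. We call that record a *witness*. If $B'$ settles $o$, so does every superset of $B'$.

**Lemma 3 (Settle).** *Suppose $2^T>\kappa$. Let $B$ be supported, and let $\mathcal O$ be a given family of $T$-extensions of $B$. In time $2^{O(T^3)}\,\mathrm{poly}(n,|E|)$ one can find a supported $6T^4$-extension of $B$ that is pure or settles every member of $\mathcal O$.*

*Proof.* Maintain a supported set $B'$ and a family $\mathcal P$ of pending records. Initially $B'=B$ and $\mathcal P=\mathcal O$. Members of $\mathcal O\setminus\mathcal P$ are always settled by $B'$.

While $N=|\mathcal P|$ is positive, perform the following round. For a tuple $I=(o_1,\dots,o_j)\in\mathcal P^j$, with repetitions allowed, put

$$
M_I=B'\cup o_1\cup\dots\cup o_j .
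$$

Enumerate all tuples of length at most $T$.

*Case 1.* Some tuple $I$ of length less than $T$ has $M_I$ supported, while $M_I\cup o$ is unsupported for at least $N/2$ records $o\in\mathcal P$. Set $B':=M_I$ and remove those records from $\mathcal P$.

*Case 2.* No such tuple exists. The empty tuple has a supported union, so by induction on length the family

$$
\mathcal I=\{I\in\mathcal P^T:M_I\text{ is supported}\}
$$

has at least $(N/2)^T$ members. If some $M_I$ with $I\in\mathcal I$ is pure, return it. Otherwise each lies below an accepted record $e_I\in E$. Compute

$$
w_I=\mathrm{Shrink}(M_I,e_I,\emptyset).
$$

This set is accepted and supported, and it is a $1$-extension of $M_I$.

Say that $I$ *answers* $o\in\mathcal P$ if $A\big(o\cup(w_I\cap w_J)\big)=1$ for some $J\in\mathcal I$. We claim that some $I$ answers at least $N/4$ records.

Fix a cover of size $\kappa$, and assign to each $w_J$ one of its cores in that cover. Some member $c$ is assigned to a class $\mathcal I_c\subseteq\mathcal I$ with

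$$
|\mathcal I_c|\ge (N/2)^T/\kappa\ge (N/4)^T .
$$

Let $\mathcal Q$ be the set of records that occur in tuples of $\mathcal I_c$. Since $\mathcal I_c\subseteq\mathcal Q^T$, we have $|\mathcal Q|\ge N/4$. Fix any $I\in\mathcal I_c$. For $o\in\mathcal Q$, choose $J\in\mathcal I_c$ in which $o$ occurs. Then

$$
c\ \subseteq\ o\cup(w_I\cap w_J)\ \subseteq\ w_J .
$$

As $c$ is a core of the accepted record $w_J$, the middle set is accepted. This proves the claim.

The algorithm queries all triples $(I,J,o)$ and chooses an $I$ that answers the most records. It sets $B':=w_I$ and removes the answered records from $\mathcal P$. For each of them it stores an accepted set $o\cup(w_I\cap w_J)$, which lies in $[o,B'\cup o]$.

It remains to count. By (1), initially $N\le2^{T^2}$. Each round removes at least a quarter of $\mathcal P$, and $(3/4)^3<1/2$, so there are at most $3T^2$ rounds. Each round extends $B'$ by at most $T^2+1\le2T^2$ cores. The result is therefore a $6T^4$-extension of $B$. A round takes time $N^{2T+1}\,\mathrm{poly}(n,|E|,T)$, which gives the time bound. ∎

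### Splitting the hidden cores

Enlarging the base can expose new rejected records, so one use of Settle is not enough. The next lemma shows that $T$ nested uses suffice: while a rejected sample record remains above the last base, we can add to one of the $T$ lists.

**Lemma 4 (Split).** *Suppose $2^T>\kappa$. Let $B_0\subseteq\dots\subseteq B_T\subseteq e$, where $e\in E$ is rejected. For $1\le i\le T$, suppose that $B_i$ settles every member of a given family $\mathcal O_i$. With fewer than $2^T$ calls to Shrink, one can find an index $i$ and a $T$-extension of $B_{i-1}$ that is not in $\mathcal O_i$.*

*Proof.* We define a recursive procedure on triples $(i,x,U)$ satisfying this invariant:

- $B_i\subseteq x\subseteq e$, and $x$ is rejected;
- $U$ consists of at most $T-i$ accepted subsets of $x$.

Start at $(T,e,\emptyset)$. A call with $i=0$ does nothing. A call with $i\ge1$ computes

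$$
o=\mathrm{Shrink}(B_{i-1},x,U).
$$

Since $|U|+1\le T$, this is a $T$-extension of $B_{i-1}$. If $o\notin\mathcal O_i$, stop and output $(i,o)$.

Otherwise $B_i$ settles $o$. The set $B_i\cup o$ is supported, because it lies in $x\subseteq e$. So we have a stored accepted witness $u^*$ with $o\subseteq u^*\subseteq x$. Make the two calls

$$
\big(i-1,\ o,\ \{u\cap o:u\in U\}\big)
\qquad\text{and}\qquad
\big(i-1,\ x,\ U\cup\{u^*\}\big).
$$

Both satisfy the invariant; for the first this follows from Lemma 2.

Suppose the procedure ends without output. Fix a cover $\mathcal C$ of size $\kappa$, and attach to each call the family

$$
\mathrm{Cand}(x,U)=\{c\in\mathcal C:\ c\subseteq x,\ \text{and }c\not\subseteq u\text{ for all }u\in U\}.
$$

This family is nonempty. Indeed, it contains every core of $x$ in $\mathcal C$, since a core of the rejected record $x$ cannot lie in an accepted subset of $x$.

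The families of the two children are subfamilies of the parent's. For the first child, note that $c\subseteq o$ and $c\not\subseteq u\cap o$ imply $c\not\subseteq u$. They are also disjoint. Every candidate of the first child lies in $o\subseteq u^*$, and no candidate of the second lies in $u^*$.

The $2^T$ leaves thus carry pairwise disjoint, nonempty subfamilies of $\mathcal C$. This contradicts $2^T>\kappa$. ∎

### Correctness

*Proof of Theorem 2.* Maintain supported bases $\emptyset=B_0\subseteq\dots\subseteq B_T$ and lists $\mathcal O_1,\dots,\mathcal O_T$ such that, for each $i\geq 1$:

- $\mathcal O_i$ consists of $T$-extensions of $B_{i-1}$;
- $B_i$ is a $6T^4$-extension of $B_{i-1}$ that settles every member of $\mathcal O_i$.

Initially all bases and lists are empty. Repeat these steps.

1. If $B_T$ is pure, return it. Otherwise choose a rejected $e\in E$ containing $B_T$.
2. Apply Lemma 4 to obtain $(i,o)$, and add $o$ to $\mathcal O_i$.
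3. Apply Lemma 3 to $B_{i-1}$ and $\mathcal O_i$. If the result is pure, return it. Otherwise make it the new $B_i$.
4. For every $j>i$, set $B_j:=B_i$ and $\mathcal O_j:=\emptyset$.

The steps preserve the invariant, so any returned set is a pure $6T^5$-union.

Each iteration increases the vector $(|\mathcal O_1|,\dots,|\mathcal O_T|)$ lexicographically. By (1), its entries are at most $2^{T^2}$. There are therefore at most $(2^{T^2}+1)^T=2^{O(T^3)}$ iterations, each taking time $2^{O(T^3)}\,\mathrm{poly}(n,|E|)$. ∎

*Proof of Theorem 1.* First suppose that $T$ is known. Maintain a pool $\mathcal F$ of $6T^5$-unions, initially $\{\emptyset\}$. By (1), its size never exceeds $2^{6T^6}$. The algorithm runs in phases.

*Running a phase.* Let $M=|\mathcal F|$. Give level $1$ to each of the $2M$ rules in $\mathcal F\times\{0,1\}$. The hypothesis lists them by increasing level, breaking ties in a fixed order. Omitting repeated sets and everything after the first empty set leaves an equivalent list with at most $M$ rules. On a counterexample, increase by one the level of the rule that decided it. Stop if a hypothesis is confirmed.

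*Ending a phase.* If the phase receives $2M^2+1$ counterexamples, let $E$ be the set of them. Apply Theorem 2 to $E$. Make the resulting pure set a rule, labelled with the common verdict of the sample records containing it. Remove those records and repeat until none remain.

This gives rules $r_1,\dots,r_q$ with distinct sets. Each record of the original $E$ is classified correctly by the first of these rules that applies to it. Add their sets to $\mathcal F$ and begin a new phase.

*Each phase enlarges the pool.* Suppose all these sets were already in $\mathcal F$, so that $q\le M$. We claim that $r_j$ had level at most $j$ throughout the phase.

Consider the first violation. Just before it, $r_j$ had level $j$ and wrongly decided a counterexample $t$. Since $r_j$ applies to $t$ with the wrong label, some $r_{j'}$ with $j'<j$ also applies to $t$. That rule had level at most $j'$, so it preceded $r_j$ in the hypothesis. This is a contradiction.

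Hence every counterexample was decided by a rule of level at most $M$. Each of the $2M$ rules then had its level increased at most $M$ times. This allows only $2M^2$ counterexamples, again a contradiction.

*Cost.* There are at most $2^{6T^6}$ phases. Each makes $2^{O(T^6)}$ equivalence queries and as many calls to Theorem 2, on samples of size $2^{O(T^6)}$. Every rule is a $6T^5$-union and so has at most $6T^5\sigma_{\max}$ fields.

*Unknown $T$.* Run the algorithm with $T'=1,2,\dots$ in place of $T$. Abandon a run if any of the following happens:

- Settle needs more than $3T'^2$ rounds;
- a list $\mathcal O_i$ exceeds size $2^{T'^2}$;
- Split has no output;
- the pool exceeds size $2^{6T'^6}$.

These caps enforce the stated bounds with $T'$ in place of $T$, because Lemma 2 holds regardless of $\kappa$. The run with $T'=T$ is never abandoned.

Finally, Lemma 1 converts any hypothesis list into an equivalent two-sided atlas. The conversion evaluates only the hypothesis and needs no queries. ∎

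**What is new.** Following a dispute one reversal at a time exhibits one hidden rule per step, so it may take $\kappa$ steps. Lemma 4 instead doubles the number of distinct hidden cores at each level. Its first branch keeps only cores inside a shrunken record, and its second branch excludes all of them. This limits the number of levels to $T$. Lemma 3 supplies the accepted witnesses that the second branch needs, at polylogarithmic cost per level.

## 4 Limits of Compilation

**Proposition 1 (List output can be super-polynomial).** *For every sufficiently large even $n$, some classifier has $\kappa\le n^4$, while every rule list for it has $n^{\Omega(\log n)}$ rules.*

So the exponent $6$ in the bound on the number of rules cannot be lowered below $2$. This lower bound concerns list output for general classifiers. It does not apply to atlas output, or to targets that already have short lists.

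**Proposition 2 (One-sided atlases are as hard as DNF).** *Suppose classifiers with an atlas of size $S=|K|+|D|$ are exactly learnable from membership and equivalence queries in time $\mathrm{poly}(n)\,2^{\mathrm{polylog}(S)}$, with circuits as hypotheses. Then $m$-term DNFs on $p$ variables are learnable in the same model in time $2^{\mathrm{polylog}(mp)}$.*

Both proofs are in the appendix. For comparison, Alman et al. (2025) learn $m$-term DNFs in time $\mathrm{poly}(p)\,2^{\tilde O(\sqrt m)}$.

## 5 Bridge to Formal XAI

**Proposition 3 (Audits on the compiled list).** *Let $A$ be given by a rule list with sets $k_1,\dots,k_M$. A set $X\subseteq t$ is a core of $t$ if and only if*

$$
A(X\cup k_i)=A(t)\quad\text{for every }k_i\subseteq t .
$$

*Hence, for both verdicts, verifying a core is in P and deciding $\sigma(t)\le\theta$ is in NP, measured in the size of the list.*

*Proof.* Each $X\cup k_i$ lies in $[X,t]$, so the condition is necessary. Conversely, let $y\in[X,t]$, and let $k_i$ be the set of the rule that decides $y$. Then $k_i$ is a core of $y$ and $X\cup k_i\in[k_i,y]$. Thus $A(y)=A(X\cup k_i)=A(t)$. ∎

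On a one-sided atlas, the accepted cases of these two problems are coNP-complete and $\Sigma_2^p$-complete (Li 2026). Our output also provides an explanation without search: the deciding rule is a core with at most $6T^5\sigma_{\max}$ fields.

**Obtaining counterexamples.** If the classifier is given as a circuit, each equivalence query is one call to a SAT solver. Compilation then uses $2^{O(T^6)}$ calls, whatever the number of fields. For a pure black box, the standard simulation of Angluin (1988) replaces equivalence queries by random examples. This gives PAC learning with membership queries under every distribution.

**Other disclosure orders.** Li suggests studying orders richer than set inclusion. Cores, covers and rule lists make sense in any finite lattice, with $\le$ in place of $\subseteq$.

**Theorem 3 (Lattices).** *Consider a finite lattice of height $h\geq1$ in which each element has at most $\Delta$ immediate predecessors. Suppose its least element is given, and that meets, joins, comparisons and immediate predecessors are available as operations. Then every Boolean classifier on it can be exactly learned, with rule lists as hypotheses, using $2^{O(T^6)}h\Delta$ operations and membership and equivalence queries, where $T=\lceil\log_2(\kappa+1)\rceil$.*

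This covers graded evidence in $\{0,\dots,g\}^n$, where $h=gn$ and $\Delta=n$. The proof is in Appendix D.

## 6 Related Work

**Compiled explanations.** Knowledge compilation pays an offline cost to make later queries cheap (Darwiche and Marquis 2002; Audemard, Koriche and Marquis 2020). Li (2026) supplies the atlas and the notion of robust core used here. Satoh (1998) studied a closely related case-based representation and bounded its size polynomially in the DNF and CNF sizes. Our construction of defeaters in Lemma 1 is the upward version of that idea.

**Learning prioritized rules.** Rivest (1987) learns decision lists of bounded width. Guijarro, Lavín and Raghavan (2001) properly learn monotone term lists of constant length $k$ with $n^{O(k)}$ membership queries. They also learn a subclass from both query types, and show that in their model equivalence queries alone do not suffice for the general class.

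Takimoto, Sakai and Maruoka (2000) learn exclusive-ors of a constant number of nested monotone DNFs. Bshouty (2025) learns any Boolean combination of $d$ monotone DNFs with $s$ terms in total in time $O(n^2)(s/d+1)^d$, and also treats lattices. A nested exclusive-or is a rule list with $s+1$ rules, so Theorem 1 handles it for every $d$. We do not improve Bshouty's bound for arbitrary Boolean combinations.

Ordinary decision trees have a quasi-polynomial learner that outputs trees (Ehrenfeucht and Haussler 1989). Functions with both a small DNF and a small CNF are learnable in polynomial time (Bshouty 1995). Neither class contains all short rule lists, since a small monotone DNF may need an exponential CNF.

**Sources of the techniques.** Shrink extends the walk to a local minimum used by Angluin (1988) and Bshouty (1995). Intersecting records that share a hidden rule comes from the Horn learner of Angluin, Frazier and Pitt (1992). The count over tuples in Settle is an Occam-type argument, close in spirit to Cai (2007). The nested bases were suggested by the round-by-round bound on decision tree depth in Beals et al. (2001).

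The outer loop combines Rivest's greedy construction with the standard online learner for decision lists (Helmbold, Sloan and Warmuth 1990; Simon 1995). Proposition 1 uses random orientations in the manner of Erdős (1963), and parallels the decision tree lower bound of Jukna et al. (1999). Proposition 2 uses the encoding in Li's coNP-hardness proof. Angluin, Frazier and Pitt give a similar reduction for clauses with two positive literals.

## 7 Limitations

(i) *The exponent.* We do not obtain polynomial time, and the exponent for list output remains between $2$ and $6$. The algorithm is an asymptotic result and has not been implemented.

(ii) *Hypothesis size.* The learned list may be quasi-polynomially longer than a shortest one.

(iii) *Both verdicts.* The bound depends on a cover of accepted and rejected records. A small atlas for one verdict is not enough for our proof.

(iv) *Query access.* The classifier must be total and answer queries on arbitrary records, including implausible ones.

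(v) *Explanation size.* Rule sizes are compared with the largest robustness radius. They need not be close to the radius of each individual record.

## 8 Conclusion

If a small family of robust cores explains all decisions of a classifier, then membership and equivalence queries find such a family, at most quasi-polynomially larger, arranged as a prioritized rule list. The number of fields affects the running time only polynomially, and the depth of reinstatement does not enter the bound. This supplies the compilation step for disclosure-robust auditing, and a proper quasi-polynomial learner for monotone term decision lists. A natural next question is whether time $\mathrm{poly}(n)\,\kappa^{O(\log\kappa)}$ suffices.

## A Representation (Lemma 1)

An anchor $k$ that stands at $t$ stands throughout $[k,t]$. So the anchors of a two-sided atlas form a core cover.

Conversely, let $\mathcal C$ be a core cover of size $M$. For $b\in\{0,1\}$ put

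$$
K_b=\{c\in\mathcal C:A(c)=b\},\qquad
D_b=\{c\cup c':c\in K_b,\ c'\in\mathcal C,\ A(c\cup c')\ne b\}.
$$

Let $c'\in\mathcal C$ be a core of $t$. If $A(t)=b$, then $c'\in K_b$, and $c'$ stands because every record of $[c',t]$ has verdict $b$. If $A(t)\ne b$, then for each anchor $c\subseteq t$ in $K_b$, the set $c\cup c'$ lies in $[c',t]$. It therefore belongs to $D_b$ and defeats $c$. Thus $(K_b,D_b)$ accepts exactly the records with verdict $b$. In total there are $M$ anchors and at most $M^2$ defeaters.

For the three listed cases, a core of $t$ is given by, respectively:

1. the set of the first rule that applies to $t$;
2. the union of the sets whose tests succeed on the path of $t$;
3. the positive fields of a term satisfied by $t$, in the DNF for its verdict.

In each case, deleting fields outside that set leaves the deciding rule, the path, or the truth of the term unchanged. ∎

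## B The list lower bound (Proposition 1)

Split $H$ into halves $V_0,V_1$, and orient every pair in $V_0\times V_1$. Each record induces a directed graph. Accept $t$ exactly when this graph is acyclic and has a source in $V_1$.

**The cover.** A shortest directed cycle has length four. In any longer cycle, the edge between its first and fourth vertices would give a shorter one. A directed four-cycle is a core of every record containing it.

A nonempty acyclic record has a source, and its sources cannot lie on both sides. If $v$ is a source, it remains one in every sub-record containing it, so $\{v\}$ is a core. Together with $\emptyset$, this gives $\kappa\le1+n+\binom n4\le n^4$.

**The orientation.** Let $\ell=\lfloor\frac14\log_2n\rfloor$. For $|k|\le\ell$ and $b\in\{0,1\}$, let $W(k,b)$ be the set of vertices in $V_b\setminus k$ with no incoming edge from $k$.

Under a uniformly random orientation, each vertex of $V_b\setminus k$ lies in $W(k,b)$ independently with probability at least $n^{-1/4}$. For large $n$ the expected size is at least $n^{3/4}/4$. By a Chernoff bound, $|W(k,b)|<n^{3/4}/8$ has probability at most $e^{-n^{3/4}/32}$. There are at most $2(n+1)^\ell$ pairs $(k,b)$, so we may fix an orientation in which all these sets have size at least $n^{3/4}/8$.

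**The list.** Suppose a list with fewer than $\frac12n^{\ell/2}$ rules computes $A$. Choose $R\subseteq H$ by keeping each field independently with probability $n^{-1/2}$.

The probability that $R$ contains the set of some rule with more than $\ell$ fields is below $1/2$. The probability that $R$ misses some $W(k,b)$ is at most $2(n+1)^\ell e^{-n^{1/4}/8}=o(1)$. Fix an $R$ for which neither event occurs.

Take the first rule whose set $k$ is an acyclic subset of $R$. One exists because the last set is empty, and $|k|\le\ell$. For each $b$, choose $v_b\in W(k,b)\cap R$. The record $k\cup\{v_b\}$ is acyclic with source $v_b$, so its verdict is $b$. Every earlier rule has a set that is cyclic or not contained in $R$, so none applies. The same rule therefore decides two records with different verdicts, a contradiction. ∎

## C The DNF reduction (Proposition 2)

Let $\varphi$ be an $m$-term DNF on $z_1,\dots,z_p$, where we may assume $p\ge3$. Use fields $v_i,x_i^0,x_i^1$ for $1\le i\le p$. Encode an assignment $z$ as

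$$
\mathrm{enc}(z)=\{v_i,x_i^{z_i}:1\le i\le p\}.
$$

The defeaters are $\{v_i,x_i^0\}$ and $\{v_i,x_i^1\}$. There are three kinds of anchor:

- the sets $\{v_i\}$;
- the sets $\{x_i^0,x_i^1\}$;
- for each term, the set containing all $v_i$ and the fields for that term's literals.

The atlas has size at most $m+4p$, and only anchors of the first kind can be defeated.

A membership query on $t$ is simulated as follows. Accept if some $v_i$ is present with neither $x_i^0$ nor $x_i^1$, or if both $x_i^0$ and $x_i^1$ are present for some $i$. Otherwise reject if some $v_i$ is absent. In the remaining case $t=\mathrm{enc}(z)$ for an assignment $z$, and the answer is $\varphi(z)$.

For a hypothesis $G$, ask an equivalence query on $G\circ\mathrm{enc}$. Confirmation means that $\varphi$ has been learned. A counterexample $z$ gives the counterexample $\mathrm{enc}(z)$ for the atlas learner. The simulation has polynomial overhead. ∎

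## D Lattices (Theorem 3)

Replace unions by joins, intersections by meets, and $\emptyset$ by the least element.

In Shrink, move from $o$ to an immediate predecessor above $B$ whenever this preserves the conditions of Lemma 2. There are at most $h$ moves, with at most $\Delta$ options at each. Define $z$ as in that proof. If $z<o$, some immediate predecessor $o'$ of $o$ satisfies $z\le o'$. Then

$$
c(o)\le o'\le o
\qquad\text{and}\qquad
c(u\wedge o)\le u\wedge o'\le u\wedge o\quad(u\in U),
$$

so the move to $o'$ was available. Hence $o=z$, as before.

In Settle, $c\le w_I\wedge w_J$ and $o\le w_J$ give $c\le o\vee(w_I\wedge w_J)\le w_J$. The middle element also lies between $o$ and $o\vee w_I$, so it is a witness. In Split, $c\le o$ and $c\not\le u\wedge o$ imply $c\not\le u$.

These facts hold in every lattice. The counting bound (1), the proof of Theorem 2 and the phases of Theorem 1 are unchanged. Each call to Shrink now costs $O(h\Delta T)$ operations, which gives the stated bound. ∎
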